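# Exact Replacement of Calibration Records: Blackwell Rates and Complex Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the rate at which independent records of an experiment $Q$ can be produced, without error, from a fixed large number of records of an experiment $P$. Both have finitely many outcomes, and their common unknown parameter ranges over an arbitrary set. Let $V$ be the complex Zariski closure of the laws of $P$, and let $K$ consist of the probability vectors in $V$. No record can be produced unless the law of $Q$ is a polynomial in the law of $P$ that is nonnegative on $K$. When it is strictly positive on $K$, we prove that the optimal rate is the infimum of $D(P)/D(Q)$ over four explicit families of divergences. Targets with a zero on $K$ are not covered. This extends the large-sample Blackwell rate formula from finite to arbitrary parameter sets. For affine sources, such as sensors with an unknown joint error law, Rényi divergences suffice, provided that their arguments range over $K$ and one argument may be complex. Complex values cannot be omitted: we exhibit a coin conversion that asymptotically costs at most 28 tosses per output on every finite set of biases, but more than 56 on an interval.

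## 1. Purpose and relation to earlier work

The addendum [1] compares two ways to calibrate references with unknown dependence: keeping a complete record, or keeping one disagreement bit. It proves that the complete record is strictly more informative and leaves open what this is worth in sample size. We study the task-independent form of that question. How many records of one kind replace a record of another kind, for every decision problem and confidence level at once?

The question goes back to Blackwell [2]. Mu, Pomatto, Strack and Tamuz [3] answered it for two parameter values using Rényi divergences. Farooq, Fritz, Haapasalo and Tomamichel [4] treated finitely many values using multivariate Rényi divergences. To our knowledge, the subsequent extensions [5,6] also keep the parameter set finite. A dependence parameter ranges over a continuum, and no general rate formula seems to have been available in that setting.

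The argument in [1] suggests what is missing. Its obstruction to reconstructing the complete record is a kernel entry equal to $-72/625$. This number is a record probability evaluated at $t=-3/10$, a value that no pair of references can have. We show that such unphysical values, including complex ones, govern the problem in general.

Theorem 5 gives the exact rate for any finite-outcome source, any parameter set, and any finite-outcome polynomial target that is strictly positive on $K$. Corollaries 6 and 7 simplify the formula for affine sources and for an unrestricted die. Proposition 8 shows that the answer is not the limit of the finite-parameter answers.

Like [4], we use Fritz's abstract comparison theorem [7]. The new work is to identify its abstract tests when the likelihoods span an infinite-dimensional algebra. The central step is Theorem 4.

## 2. Model and replacement contract

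### 2.1 Records and exact replacement

Let $\Theta$ be a nonempty set. An experiment $P=(p_t)_{t\in\Theta}$ is a family of probability vectors on a finite set $\mathcal X$. Outcomes that are impossible for every $t$ are deleted. Products of experiments denote independent observations at the same $t$.

Write $P\succeq Q$ if a stochastic matrix, independent of $t$, maps the law of $P$ to the law of $Q$ for every $t$. The replacement rate is

$$R(P,Q)=\sup\{m/n:\ n\ge1,\ m\ge0,\ P^n\succeq Q^m\}.$$

If $P^n\succeq Q^m$, every certificate obtainable from $m$ target records is obtainable from $n$ source records, with the same failure probability. Conversely, suppose that domination fails. The likelihoods involved span a finite-dimensional space, so it already fails on a finite subset of $\Theta$, depending on $n$ and $m$. By Blackwell's theorem [2], some finite decision problem then strictly prefers $Q^m$.

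### 2.2 The algebraic closure of the source

Identify the hyperplane $\{u\in\mathbb R^{\mathcal X}:\sum_xu_x=1\}$ with $\mathbb R^d$. Let $A$ be its ring of real polynomials, and let $I$ be the ideal of those vanishing at every $p_t$. Put

$$V=\{z\in\mathbb C^d:\ g(z)=0\text{ for all }g\in I\},\qquad K=\{u\in V:\ u_x\ge0\text{ for all }x\}.$$

The set $K$ is compact and contains every $p_t$. Let $A_+$ be the cone of polynomials that are strictly positive on $K$.

A *polynomial experiment* is a finite list $X=(f_i)$ in $A$, nonnegative on $K$, with $\sum_if_i=1$. Its law at $t$ is $(f_i(p_t))$. It is *positive* if every $f_i$ lies in $A_+$. The source itself is the list $(u_x)$. For $0<\varepsilon<1$ it dominates the positive experiment

$$P_\varepsilon=\big((1-\varepsilon)u_x+\varepsilon/|\mathcal X|\big)_{x\in\mathcal X}.$$

**Proposition 1 (when replacement is possible).** If $P^n\succeq Q$ for some $n$, then $Q$ is a polynomial experiment. Every positive experiment is dominated by some $P^n$.

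*Proof.* The output probabilities of a kernel applied to $P^n$ are nonnegative combinations of monomials in the $u_x$. This proves the first claim.

Let $(f_1,\dots,f_k)$ be positive. A scaled sum of squares of generators of $I$ gives $g\in I$ that takes values in $[0,1]$ on the simplex and vanishes there only on $K$. For large $N$, the polynomials

$$(1-g)^Nf_i+\big(1-(1-g)^N\big)/k$$

are positive on the whole simplex. They sum to 1 and agree with the $f_i$ modulo $I$.

By Pólya's theorem [8], a polynomial positive on the simplex equals there a form of degree $n$ with nonnegative coefficients, for all large $n$. The $k$ forms so obtained sum to $(\sum_xu_x)^n$. Dividing their coefficients by the multinomial coefficients gives the required kernel. □

## 3. Divergences and information in a record

A *Lévy operator* at $z\in K$ acts on functions smooth near $K$ by

$$\mathcal Lh=b\cdot\nabla h(z)+\tfrac12\operatorname{tr}\big(C\nabla^2h(z)\big)+\int_{K\setminus\{z\}}\big[h(u)-h(z)-\nabla h(z)\cdot(u-z)\big]\,\nu(du). \tag{1}$$

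Here $b\in\mathbb R^d$, the matrix $C$ is positive semidefinite, and $\nu$ is a positive measure with $\int|u-z|^2d\nu<\infty$. Call $\mathcal L$ *tangent* if it annihilates $I$.

For a positive experiment $X=(f_i)$, define four families of divergences.

- **(D1)** $D(X)=-\log\sum_i\phi(f_i)$, where $\phi(f)=\exp\int\log f\,d\alpha$ and $\alpha$ is a probability measure on $K$.
- **(D2)** $D(X)=\log\sum_i\phi(f_i)$, where $\phi(f)=|f(z)|^{1+\nu(K)}\exp(-\int\log f\,d\nu)$, with $z\in V$ and $\nu$ a finite positive measure on $K$, possibly zero.
- **(D3)** $D(X)=\log\sum_i\phi(f_i)$, where $\phi(f)=f(z)\exp(-\mathcal L\log f)$ and $\mathcal L$ is a tangent Lévy operator at $z\in K$.
- **(D4)** $D(X)=\sum_i(\partial_vf_i(z))^2/f_i(z)$, where $z\in K$ and $v\in\mathbb R^d$ satisfies $\partial_vg(z)=0$ for all $g\in I$.

The first two families are Rényi-type divergences. The last two add infinitesimal terms; (D4) is Fisher information. For the source, which may have zeros on $K$, set

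$$D(P)=\lim_{\varepsilon\downarrow0}D(P_\varepsilon)\in[0,\infty].$$

For a positive target put

$$\rho(P,Q)=\inf\{D(P)/D(Q):\ D\text{ in (D1)–(D4)},\ D(Q)>0\}, \tag{2}$$

with $\inf\emptyset=\infty$.

**Proposition 2 (data processing).** On positive experiments, each $D$ is nonnegative, additive under products and monotone under $\succeq$. In particular, the limit defining $D(P)$ exists. If $Q$ is positive and $P^n\succeq Q^m$, then $nD(P)\ge mD(Q)$. Hence $R(P,Q)\le\rho(P,Q)$.

*Proof.* Each $\phi$ is multiplicative and positively homogeneous. In (D1) it is a geometric mean, hence concave.

In (D2) it equals $|f(z)|^{1+s}/\bar f^{\,s}$, where $s=\nu(K)$ and $\bar f$ is a geometric mean. The function $a^{1+s}/b^s$ is convex, increasing in $a$ and nonincreasing in $b$. So $\phi$ is convex.

In (D3), the second derivative of $\phi$ at $f$ in direction $g$ is

$$\phi(f)\big[(\mathcal Lk)^2+\mathcal L(k^2)\big],\qquad k=g/f-(g/f)(z).$$

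Since $k(z)=0$, formula (1) gives $\mathcal L(k^2)\ge0$. So $\phi$ is again convex.

The summand in (D4) is convex and homogeneous. That divergence is additive because $\sum_i\partial_vf_i=0$.

All four families depend only on the entries modulo $I$. This needs comment only for (D3). If $g\in I$, then $\mathcal L(gk)$ depends only on the first-order Taylor polynomial of $k$ at $z$, so it vanishes by tangency. Thus $\mathcal L\log(f+sg)$ has zero derivative in $s$.

Convexity or concavity, with homogeneity, now gives monotonicity. Comparison with the trivial experiment gives nonnegativity.

Finally, let a kernel $\Gamma$ map $P^n$ to $Q^m$. The entries of $\Gamma P_\varepsilon^n$ converge, within a finite-dimensional space, to elements of $A_+$ congruent to the entries of $Q^m$. By continuity,

$$mD(Q)=\lim_{\varepsilon\downarrow0}D(\Gamma P_\varepsilon^n)\le nD(P).\qquad\square$$

## 4. Classification of additive quasiconvex functionals

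A *gauge of degree* $\kappa\in\{0,1\}$ is a map $\psi:A_+\to[-\infty,\infty)$ satisfying

$$\psi(fg)=\psi(f)+\psi(g),\qquad \psi(c)=\kappa\log c,\qquad \psi(sf+(1-s)g)\le\max\{\psi(f),\psi(g)\}$$

for constants $c>0$ and $0\le s\le1$. It is *nontrivial* if it takes a finite nonzero value.

Let $F$ be the ring of fractions $f/g$ with $f\in A$, $g\in A_+$ and $\psi(g)>-\infty$. Let $F_+$ consist of its elements that are positive on $K$. Setting $\psi(f/g)=\psi(f)-\psi(g)$ extends $\psi$ to $F_+$, and taking common denominators shows that all three properties persist. Every element of $F_+$ with finite gauge is a unit of $F$.

Call $\psi$ *regular* if it is finite and Lipschitz near 1 on each finite-dimensional subspace of $F$ containing 1.

**Lemma 3 (regularity in degree zero).** Let $\psi$ be a nontrivial gauge of degree 0. If 1 is a real linear combination of elements of $F_+$ with negative gauge, then $\psi$ is regular.

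*Proof.* In degree zero, $\psi(f+g)\le\max\{\psi(f),\psi(g)\}$. The hypothesis therefore gives $1=e-e'$ with $\psi(e),\psi(e')<0$.

Fix $h\in F$ with $|h|<1$ on $K$, and put $c=\max\psi(1\pm h)\ge0$. Expand

$$h=\tfrac12[(1+h)-(1-h)](e-e')^N$$

and collect terms by sign. For large $N$ this gives $h=f_1-f_2$ with $\psi(f_1),\psi(f_2)<-c$. Put $g=f_1+f_2$. Then $\psi<-c$ at $g$ and at $g\pm h$.

For small $\tau\ge0$, the function $\psi(1-\tau g)$ is nonnegative and nondecreasing. Indeed, any smaller $\tau$, including 0, is reached by adding a positive multiple of $g$. Choose a point of differentiability $\tau\in(0,1)$ and put $g'=g/(1-\tau g)$. Then

$$\psi(1-\varepsilon g')=\psi(1-(\tau+\varepsilon)g)-\psi(1-\tau g)=O(\varepsilon).$$

The identity

$$(1-\tau g)(2g'\pm h)=(g\pm h)+g(1\mp\tau h)$$

shows that $\psi(2g'\pm h)<0$. Since $1\pm\varepsilon h=(1-2\varepsilon g')+\varepsilon(2g'\pm h)$, we obtain $\psi(1\pm\varepsilon h)\le O(\varepsilon)$. Applying this to a basis and using quasiconvexity gives

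$$\psi(1+h)\le C_E\|h\| \tag{3}$$

for small $h$ in any finite-dimensional space $E$.

By nontriviality there is $g_0\in F_+$ with $-\infty<\psi(g_0)<0$. For distinct $f,f'\in E$ near 1, put $s=M\|f'-f\|$ and write

$$f'=f(1-sg_0)+s\,[fg_0+(f'-f)/s].$$

If the constant $M$ is large, the bracket is close to $g_0$ in a fixed finite-dimensional space. By (3), its gauge is then below $\psi(g_0)/2$. Hence

$$\psi(f')\le\max\{\psi(f)+C\|f'-f\|,\ \psi(g_0)/2\}.$$

Taking $f'=1$ gives $\psi(f)\ge-C\|f-1\|$. The second term of the maximum is therefore irrelevant near 1, which proves the Lipschitz bound. □

**Theorem 4 (classification of regular gauges).** Let $\psi$ be a nontrivial regular gauge of degree $\kappa$.

1. If $\psi$ takes the value $-\infty$, there are $z\in\mathbb C^d$ and a finite positive measure $\nu$ on $K$, with $\kappa+\nu(K)>0$, such that
$$\psi(f)=(\kappa+\nu(K))\log|f(z)|-\int\log f\,d\nu.$$
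2. If $\psi$ is finite, there is a Lévy operator $\mathcal L$ at some $z\in K$ such that
$$\psi(f)=\kappa\log f(z)-\mathcal L\log f.$$

If $\psi(f)$ depends only on $f$ modulo $I$, then $z\in V$ in case 1 and $\mathcal L$ is tangent in case 2.

In case 2, suppose that $z_0\in K$ and that $\psi(1+\varepsilon h)$ is convex in $\varepsilon$ whenever $h\in F$ vanishes at $z_0$. Then one may take $z=z_0$.

*Proof.* **The derivative.** For small $h,k$ in a finite-dimensional space, additivity and regularity give

$$\psi(1+h+k)=\psi(1+h)+\psi(1+k)+O(\|h\|\|k\|).$$

So $\ell(h)=\lim_j2^j\psi(1+2^{-j}h)$ exists, is linear on $F$, and satisfies $\psi(1+h)=\ell(h)+O(\|h\|^2)$. Also $\ell(1)=\kappa$.

At any $g\in F_+$ with finite gauge, the derivative of $\psi$ in direction $h$ is $\ell(h/g)$. By regularity, this quantity is locally bounded as $g,h$ vary in finite-dimensional spaces. The identity $1/g-1/g_0=-(g-g_0)/(gg_0)$ then shows that it is continuous, and that the second derivative in direction $h$ is $-\ell(h^2/g^2)$.

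A quasiconvex function has no strict local maximum on a line. Therefore

$$\ell(h)=0\quad\Longrightarrow\quad\ell(h^2)\le0. \tag{4}$$

**Case 1.** Let $\mathcal N=\{f\in F_+:\psi(f)=-\infty\}$. It is closed under addition and under multiplication by $F_+$, so $\mathfrak p=\mathcal N-\mathcal N$ is an ideal.

Suppose that $f,f'\in\mathcal N$ and $f>f'$ on $K$. Choose a polynomial $k$ with $1/f<k<1/f'$ on $K$. Then

$$f-f'=f(1-kf')+f'(kf-1)\in\mathcal N.$$

Thus $\mathfrak p\cap F_+=\mathcal N$. Every class modulo $\mathfrak p$ has a positive representative, obtained by adding a large multiple of a fixed element of $\mathcal N$. For a nonzero class this representative is a unit. Hence $L=F/\mathfrak p$ is a field.

For $f\in\mathcal N$ and $g\in F_+$, write $1+\varepsilon fg$ as a convex combination of a constant arbitrarily close to 1 and an element of $\mathcal N$. This gives $\psi(1+\varepsilon fg)\le0$ for $\varepsilon>0$, so $\ell(fg)\le0$. By the Riesz theorem,

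$$\ell(fh)=-\int fh\,d\nu\qquad(h\in F)$$

for a finite positive measure $\nu$ on $K$. Computing $\ell(ff'h)$ in two ways shows that $\nu$ does not depend on $f$.

The functional $\lambda(h)=\ell(h)+\int h\,d\nu$ thus descends to $L$. The function $\chi(g)=\psi(g)+\int\log g\,d\nu$ has derivative $\lambda(h/g)$. It is therefore constant on the convex set of positive representatives of each nonzero class, and descends to a homomorphism $L^*\to\mathbb R$. Lifting to positive representatives shows that $\chi(g)$ and $\lambda(h/g)$ are continuous on finite-dimensional subspaces of $L$, away from $g=0$.

If $\lambda=0$, then $\kappa+\nu(K)=\lambda(1)=0$, and $\chi=\psi$ is locally constant. Every nonzero element can be joined to $\pm1$ by a segment avoiding 0. So $\chi=0$, contrary to nontriviality. Choose $k$ with $\lambda(k)\ne0$.

Suppose that some $h\in L$ satisfies no real quadratic equation. For every $\zeta\in\mathbb C$, the element $\zeta-h$ of $L\otimes\mathbb C$ then has inverse

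$$(\bar\zeta-h)/(|\zeta|^2-2h\operatorname{Re}\zeta+h^2).$$

By continuity and the resolvent identity, $\zeta\mapsto\lambda(k/(\zeta-h))$ is entire. It is asymptotic to $\lambda(k)/\zeta$ at infinity, contradicting Liouville's theorem.

So $L$ is $\mathbb R$ or $\mathbb C$, and the quotient map is evaluation at a point $z$. The continuous homomorphism $\chi$ is a multiple of $\log|\cdot|$, and its values on constants identify the multiple as $\kappa+\nu(K)$. This number is positive by nontriviality. If $\psi$ factors modulo $I$, then $I\subset\mathfrak p$, so $z\in V$.

**Case 2.** Now every element of $F_+$ is a unit. Let $\mathcal Z$ be the cone of sums of squares $f\in F$ such that $\ell(fg^2)\le0$ for all $g\in F$. We establish two facts.

*(i) For each $h\in F$ there is a nonzero polynomial $\pi$ of degree at most two, nonnegative on $\mathbb R$, with $\pi(h)\in\mathcal Z$.* Consider the matrices

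$$\begin{pmatrix}\ell(|g|^2)&\ell(h|g|^2)\\ \ell(h|g|^2)&\ell(h^2|g|^2)\end{pmatrix},\qquad g\in F\otimes\mathbb C.$$

They are Gram matrices for the Hermitian form $\ell(|\cdot|^2)$. By (4) this form is nonpositive on $\ker\ell$, so none of them is positive definite.

They also form a convex cone. For $g=c_1g_1+c_2g_2$, the matrix is a real-linear function of the Hermitian matrix $cc^*$. This map goes from dimension four to dimension three and so has a nonzero kernel. Moving the identity along that kernel to the boundary of the positive semidefinite cone gives a matrix $cc^*$ with the same image. Hence the sum of the matrices for $g_1$ and $g_2$ is again of the displayed form.

Separating this cone from the positive definite matrices yields a nonzero positive semidefinite matrix. Its entries supply the coefficients of $\pi$.

*(ii) If $f\in\mathcal Z$ and $g\in F_+$, then $\ell(fg)\le0$.* For $s\ge0$, the element $1/(1+sf)$ is a sum of squares. So $\psi(1+sf)$ has nonpositive derivative and is at most 0. Scale $g$ so that $g<1$ on $K$. The identity

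$$1+sfg=g(1+sf)+(1-g)$$

shows that $\psi(1+sfg)$ is bounded above on $s\ge0$. Its second derivative is $-\ell\big(f\cdot f(g/(1+sfg))^2\big)\ge0$. A convex function bounded above on a half-line is nonincreasing, which gives (ii).

If some $f\in\mathcal Z$ had no zero on $K$, then (ii) would give $\ell\le0$ on $F_+$. Since $\ell(1)\ge0$, this would force $\ell=0$ and $\psi=0$. So every element of $\mathcal Z$ has a zero on $K$. As $\mathcal Z$ is closed under addition, compactness gives a common zero $z\in K$.

If $h(z)=0$, the polynomial in (i) must vanish at 0, so $h^2\in\mathcal Z$. Under the final hypothesis of the theorem, $|u-z_0|^2\in\mathcal Z$, and hence $z=z_0$.

Translate so that $z=0$. By (ii), the Riesz theorem and polarization, there is a positive semidefinite matrix of measures on $K$ with

$$-\ell(u_iu_jg)=\int g\,d\mu_{ij}.$$

These measures satisfy $|u|^2\mu_{ij}=u_iu_j\operatorname{tr}\mu$. Put $C=\mu(\{0\})$, $\nu=|u|^{-2}\operatorname{tr}\mu$ away from 0, and $b_i=-\ell(u_i)$. Every $h\in F$ has an expansion

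$$h=h(0)+\nabla h(0)\cdot u+\sum_{i,j}u_iu_jh_{ij},\qquad h_{ij}\in F.$$

Substitution gives $\ell(h)=\kappa h(0)-\mathcal Lh$. Integrating the derivative of $\psi$ along the segment from 1 to $f$ proves the formula. If $\psi$ factors modulo $I$, then $\ell$ annihilates $I$, so $\mathcal L$ is tangent. □

## 5. Attainable rates

### 5.1 The abstract comparison theorem

We use the following case of [7, Theorem 8.6], which also underlies [4].

Let $S$ be a commutative semiring with a preorder compatible with both operations. Assume the following.

- There is a surjective homomorphism $\|\cdot\|:S\to[0,\infty)$ that vanishes only at 0.
- Comparable elements have equal norm, and elements of equal norm are joined by a chain of comparisons.
- There is a *power universal* element $U\succeq1$: whenever $a\preceq b$, one has $b\preceq aU^k$ for some $k$.

A *test* is a map $J$ of either of two kinds.

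- $J=\pm\log\Phi$, where $\Phi$ is a homomorphism into $([0,\infty),+,\cdot)$ or $([0,\infty),\max,\cdot)$ that vanishes only at 0, preserves or reverses the order, and has $\Phi(U)\ne1$. The sign makes $J$ increasing.
- $J:S\to\mathbb R$ is additive and increasing, with $J(ab)=\|a\|J(b)+\|b\|J(a)$ and $J(U)=1$. Such a test is called a derivation.

The theorem states that if $a$ is power universal, $\|a\|=\|b\|$, and $J(a)>J(b)$ for every test, then $a^N\succeq b^N$ for all large $N$.

### 5.2 The rate formula

**Theorem 5 (exact replacement rate).** Let $P$ and $Q$ have finitely many outcomes and an arbitrary common parameter set.

1. If $Q$ is not a polynomial experiment, then $R(P,Q)=0$.
2. If $Q$ is positive, then
$$R(P,Q)=\rho(P,Q)>0.$$
For every $0<r<\rho(P,Q)$, one has $P^n\succeq Q^{\lfloor rn\rfloor}$ for all large $n$.

In particular, for positive $Q$, the relation $P^n\succeq Q^n$ holds for all large $n$ if $\rho>1$, and for no $n\ge1$ if $\rho<1$.

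*Proof.* Propositions 1 and 2 give part 1 and, in part 2, $0<R\le\rho$. It remains to prove attainment.

**The semiring.** Form the real algebra spanned by symbols $[f]$, for $f\in A$ nonnegative on $K$, subject to $[f][g]=[fg]$ and $[cf]=c[f]$ for $c\ge0$. Let $\beta$ be the algebra homomorphism $[f]\mapsto f$. Identify $X=(f_i)$ with $\sum_i[f_i]$. This merges proportional entries, which does not affect domination.

Let $S$ consist of the nonnegative multiples of polynomial experiments dominated by some power of $P$. Addition is a mixture whose component is revealed, and multiplication is the independent product. Use total mass as the norm, and compare elements of equal mass by $\succeq$. Every element dominates its mass, and each $P^a$ with $a\ge1$ is power universal. Section 5.1 therefore applies with $U=P$. By Proposition 1, $S$ contains every positive experiment.

Fix a finite $r\in(0,\rho]$. We will show that every test satisfies

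$$J(P)\ge rJ(Q). \tag{5}$$

Since $J(P)>0$, this gives $J(P^a)>J(Q^b)$ whenever $b/a<r$. The comparison theorem then yields $P^{aN}\succeq Q^{bN}$ for all large $N$, which proves attainment.

Write $S-S=\mathbb R\oplus W$, where $W$ is spanned by the elements $X-1$ with $X\in S$ of mass one. For $f\in A_+$ and a large constant $c$,

$$[f](X-1)=\big([f]X+[c-f]\big)-\big([f]+[c-f]\big). \tag{6}$$

Both terms lie in $S$, and the first dominates the second. Thus $[f]W\subset W$.

Adding a complementary symbol in the same way shows that $W$ contains every real combination of symbols from $A_+$ that is annihilated by $\beta$. In particular, $[f]+[g]-[f+g]$ is a difference $a-b$ with $a\succeq b$ in $S$.

**Homomorphisms into ordinary addition.** Extend $\Phi$ to the ring $S-S$. It is real-linear, and $\Phi(P-1)\ne0$. Define

$$\phi(f)=\Phi([f](P-1))/\Phi(P-1),\qquad f\in A_+.$$

This function is multiplicative and homogeneous. By (6), it is nonnegative and depends only on $f$ modulo $I$. For a positive experiment, $\Phi(X)=\sum_i\phi(f_i)$. Applying $\Phi$ to $[f]+[g]-[f+g]$ shows that $\phi$ is subadditive if $\Phi$ preserves order, and superadditive otherwise.

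In the subadditive case, $\log\phi$ is a gauge of degree 1. It is regular because $\phi$ extends to a finite convex function on $F_+$. Theorem 4 puts $\phi$ in (D2) or (D3).

In the superadditive case, $\phi(f)\le\phi(g)$ whenever $f<g$ on $K$. So

$$\log f-\log g\ \longmapsto\ \log\phi(f)-\log\phi(g)$$

is a positive additive contraction on a dense subgroup of $C(K)$, fixing constants. The Riesz theorem puts $\phi$ in (D1).

In both cases $J$ agrees with a listed divergence $D$ on positive experiments. Then $J(P)\ge J(P_\varepsilon)\to D(P)\ge rD(Q)$, which is (5).

**Derivations.** Replacing $J(a)$ by $J(a)-J(\|a\|)$ makes $J$ real-linear without changing its values at mass one. Its extension to $S-S$ vanishes on $W^2$. These derivations form a convex set, which is compact for pointwise convergence because $0\le J(X)\le k$ when $X\preceq P^k$. It suffices to prove (5) at an extreme point.

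For $f\in A_+$, put $J_f(a)=J([f](a-\|a\|))$. This map is increasing, satisfies the derivation rule, and is additive in $f$; the last two facts use $J(W^2)=0$. If $f<1$ on $K$, then $J=J_f+J_{1-f}$. By extremality, $J_f=\chi(f)J$ for some $\chi(f)\ge0$. The map $\chi$ is additive and multiplicative with $\chi(1)=1$, so it is evaluation at a point $z\in K$. Thus

$$J([f]w)=f(z)J(w)\qquad(w\in W). \tag{7}$$

Lift each of the $d$ variables of $A$ to a real combination of symbols from $A_+$. This defines an algebra homomorphism $\sigma$ with $\beta\sigma=\mathrm{id}$. Put

$$\psi(f)=J([f]-\sigma f)/f(z).$$

The identity $[fg]-\sigma(fg)=[f]([g]-\sigma g)+(\sigma g)([f]-\sigma f)$ and (7) show that $\psi$ is additive under products. Moreover, $f(z)\psi(f)$ is subadditive and homogeneous, and $J(X)=\sum_if_i(z)\psi(f_i)$ for positive $X$.

So $\psi$ is a finite regular gauge of degree 0, convex in directions that vanish at $z$. If it is trivial, then $J(Q)=0$. Otherwise Theorem 4 gives $\psi(f)=-\mathcal L\log f$ at the same point $z$. Write $C=2\sum_jv_jv_j^{\mathsf T}$. Since $\sum_if_i=1$,

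$$J(X)=\sum_j\sum_i\frac{(\partial_{v_j}f_i(z))^2}{f_i(z)}+\int\mathrm{KL}\big(X(z),X(u)\big)\,\nu(du). \tag{8}$$

For $g\in I$, the experiment $(\frac12+g,\frac12-g)$ is uninformative, so its value in (8) is zero. Hence each $v_j$ is admissible in (D4).

Next use (D1) with $\alpha=(1-s)\delta_z+s\delta_u$. Jensen's inequality gives $D(P)\le s\,\mathrm{KL}(z,u)$, while $D(Q)/s\to\mathrm{KL}(Q(z),Q(u))$ as $s\downarrow0$. Therefore $\mathrm{KL}(z,u)\ge r\,\mathrm{KL}(Q(z),Q(u))$. Apply (8) to $P_\varepsilon$, and use lower semicontinuity of KL and Fatou's lemma. This proves (5).

**Homomorphisms into the maximum.** Here $\Phi(c)=1$ for every scalar $c>0$: this holds for rational $c$, and $\Phi$ is nondecreasing on scalars.

Suppose first that $\Phi$ reverses order. Since $Q$ is positive, $Q\preceq(1-\varepsilon)Q'+\varepsilon$ for some positive $Q'$ and $\varepsilon>0$. Then $\Phi(Q)\ge1$, so $J(Q)=0$.

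Now suppose that $\Phi$ preserves order, so that $J(X+Y)=\max\{J(X),J(Y)\}$. We may assume $J(Q)>0$. If each entry of $Y$ is proportional to an entry of $X$, then $X\succeq\varepsilon Y+c$ for suitable $\varepsilon,c>0$. Hence $J$ depends only on the set of rays spanned by the entries.

For a finite sum $a$ of symbols from $A_+$, choose another such sum $a'$ with $a+a'\in S$. Define

$$\psi(a)=\lim_{N\to\infty}\big[J(aP^N+a')-NJ(P)\big]\in[-\infty,\infty).$$

The sequence is nonincreasing because $aP^{N+1}+a'\preceq(aP^N+a')P$. Its limit does not depend on $a'$. Indeed, two choices give the same set of rays after a fixed element of $S$ is added, and the contribution of that element tends to $-\infty$.

It follows that $\psi(a+b)=\max\{\psi(a),\psi(b)\}$, that $\psi([f+g])\le\psi([f]+[g])$, and that $\psi=J$ on positive experiments.

For products, put $Z=(a+a')(b+b')$. The elements

$$(aP^N+a')(bP^N+b')\qquad\text{and}\qquad abP^{2N}+ab'+a'b+a'b'$$

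have the same rays after $Z(1+P^N)$ is added. That term has value $NJ(P)+J(Z)$. Subtracting $2NJ(P)$ and taking limits gives $\psi(ab)=\psi(a)+\psi(b)$.

Thus $\psi(f)=\psi([f])$ is a nontrivial gauge of degree 0, depending only on $f$ modulo $I$, with $J(X)=\max_i\psi(f_i)$. Let $q$ be an entry of $Q$ attaining this maximum.

If $\psi$ is regular, Theorem 4 shows that $|f(z)|e^{s\psi(f)}$ defines a divergence $D_s$ in (D2) or (D3) for every $s>0$. Moreover $q(z)\ne0$, and

$$D_s(P)\le sJ(P)+\log\textstyle\sum_x|z_x|,\qquad D_s(Q)\ge sJ(Q)+\log|q(z)|.$$

Letting $s\to\infty$ proves (5).

Finally, suppose that $\psi$ is not regular. Take positive integers with $b/a\le r$. Family (D2) with $\nu=0$ gives

$$|q(z)|^b\le\Big(\sum_x|z_x|\Big)^a\qquad(z\in V).$$

Map $V$ to affine space using all degree-$a$ monomials in the $z_x$ as coordinates, followed by $q^b$. The image is constructible, so its Zariski and Euclidean closures in projective space agree. By the displayed bound, this closure misses the point at infinity on the last axis. Some form of degree $N$ therefore vanishes on the closure and is monic in the last variable.

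Taking real parts on $K$, we express $q^{bN}$ modulo $I$ as a real combination of terms $q^{bj}M$. Here $j<N$, and $M$ is a product of at most $a(N-j)$ entries of $P_{1/2}$. The element of $I$ can be absorbed into one term without changing its gauge. Each term has gauge at most $bj\psi(q)+a(N-j)J(P)$.

If $b\psi(q)>aJ(P)$, division by $q^{bN}$ writes 1 as a linear combination of elements with negative gauge. Lemma 3 would then make $\psi$ regular. Hence $bJ(Q)\le aJ(P)$. Letting $b/a\to r$ proves (5) and completes the proof. □

For finite $\Theta$, the set $V=K$ is finite and (D4) vanishes. A tangent Lévy operator is then a nonnegative combination of differences $h(u)-h(z)$, so (D3) is contained in (D2). Theorem 5 thus recovers the finite-parameter rate formula of [4].

### 5.3 Affine sources and the need for complex values

If $\Theta$ is convex and $p_t$ is affine in $t$, then $V$ is an affine subspace and $K$ is a polytope. All vectors in its relative interior $K^\circ$ are strictly positive.

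**Corollary 6 (affine sources).** Suppose that $V$ is an affine subspace and $Q=(q_y)$ is positive. Then

$$R(P,Q)=\inf\frac{\log\sum_x\prod_{j=0}^k|z_{j,x}|^{\alpha_j}}{\log\sum_y\prod_{j=0}^k|q_y(z_j)|^{\alpha_j}}. \tag{9}$$

The infimum is over all $k\ge0$, points $z_1,\dots,z_k\in K^\circ$ and exponents with $\sum_j\alpha_j=1$, excluding zero denominators, in the following two cases:

- $z_0\in K^\circ$ and all $\alpha_j\ge0$;
- $z_0\in V$ and $\alpha_1,\dots,\alpha_k\le0$.

*Proof.* These ratios come from (D1) and (D2). Suppose they are all at least $r$, and let $D$ be any listed divergence. Fix $u_*\in K^\circ$ and put $T_\varepsilon u=(1-\varepsilon)u+\varepsilon u_*$.

The map $X\mapsto D(X\circ T_\varepsilon)$ is a divergence of the same family. Its measures are supported in a compact subset of $K^\circ$, and in (D3) and (D4) its base point lies in $K^\circ$. On $P$ and $Q$ it is a limit of positive multiples of the divergences in (9), as follows.

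- For (D1) and (D2), discretize the measure.
- For (D3), tangency makes $b$ and the range of $C$ parallel to $V$. Truncate and discretize the jumps, and replace the derivatives by difference quotients.
- For (D4), use (D1) with equal weights at $z\pm sv$, multiply by $2/s^2$, and let $s\to0$.

Hence $D(P\circ T_\varepsilon)\ge rD(Q\circ T_\varepsilon)$. The experiment $P\circ T_\varepsilon$ is positive and dominated by $P$, so the left side is at most $D(P)$ by Proposition 2. The right side tends to $rD(Q)$. □

Write $|z|=(|z_x|)_x$ and $\|z\|=\sum_x|z_x|$.

**Corollary 7 (unrestricted die).** If $V=\mathbb C^d$ and $Q$ is positive, then

$$\frac1{R(P,Q)}=\sup_{y,\ z\in V\setminus K}\frac{\log|q_y(z)|-\log q_y(|z|/\|z\|)}{\log\|z\|}. \tag{10}$$

*Proof.* By continuity we may assume that no coordinate of $z$ vanishes. Take (D2) with $\nu=s\delta_{|z|/\|z\|}$ and let $s\to\infty$. This shows that $1/R$ is at least the right side.

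Conversely, let $c>0$ be at least the right side. On the positive orthant put $g_y(w)=\|w\|^cq_y(w/\|w\|)$. Then

$$|q_y(z)|\le g_y(|z|)\qquad(z\in V). \tag{11}$$

This bound forces $c\ge\deg q_y$. Consequently $\log\big(|\sum_x z_x|^c\,|q_y(z/\sum_x z_x)|\big)$ extends to a plurisubharmonic function on $\mathbb C^{\mathcal X}$. By (11), its maximum on the torus $|z|=w$ is $\log g_y(w)$. Hence

$$\log g_y(w)\text{ is convex in }(\log w_x)_x. \tag{12}$$

Take $\phi$ from Corollary 6 and put $w_x=\phi(u_x)$. In (D1), property (12) gives $\phi(q_y)\ge g_y(w)$. In (D2),

$$(1+\nu(K))\log|z_x|=\log w_x+\int\log u_x\,d\nu,$$

so (11) and (12) give $\phi(q_y)\le g_y(w)$. Since $\sum_yg_y(w)=\|w\|^c$, both cases yield $D(Q)\le cD(P)$. □

**Proposition 8 (real parameters do not suffice).** For $-1<t<1$, let $P$ be a coin with head probability $(1+t)/2$. Let $Q$ be a coin with head probability $q_1(t)=(t^2+1/100)/2$. Then

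$$0<R(P,Q)<1/56.$$

Nevertheless, every ratio in (9) with real $z_0$ is at least $1/28$, and so is the replacement rate on every finite subset of $(-1,1)$.

*Proof.* The target is positive on $K=[-1,1]$. At $t=i/5$ we have $\|z\|=\sqrt{26/25}$, while $|z|/\|z\|$ is the fair coin and $|q_1(i/5)|=3q_1(0)$. By (10),

$$1/R\ge2\log3/\log(26/25)>56.$$

For the remaining claims it suffices, by the last paragraph of the preceding proof, to check (12), and (11) for real $t$, with $c=28$. Both hold for $q_2=1-q_1$, which is a quadratic form in the source probabilities with positive coefficients.

For $q_1$, condition (11) is an equality when $|t|\le1$. When $|t|>1$ it reads $t^2+.01\le|t|^{28}(t^{-2}+.01)$, which holds.

For (12), put $w=(e^s,e^{-s})$ and $t=\tanh s$. Then

$$\frac{d}{ds}\log g_1(w)=26t+\frac{2.02\,t}{t^2+.01}.$$

The derivative of the right side in $t$ is at least $26-2.02/.08>0$. This proves convexity. The finite-subset claim follows from Theorem 5 and the remark after its proof. □

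## 6. Cost interpretation and scope

Suppose that source and target records have prices $c_P$ and $c_Q$, and that $Q$ is positive. If $c_P/c_Q<\rho(P,Q)$, every sufficiently large purchase of target records can be replaced by a cheaper purchase of source records, with no change in any guarantee. If $c_P/c_Q>\rho(P,Q)$, no equally cheap purchase of source records does so.

With any number of references, a fixed purchasing design has a record law that is affine in the unknown joint error table. Formula (9) therefore applies whenever the target is positive.

In [1], the sufficient categories of the complete record have law

$$(2/5-2t,\ \ 519/1250+t,\ \ 231/1250+t),\qquad 0\le t\le1/25.$$

The disagreement bit has law $(2/5-2t,\ 3/5+2t)$, and its set $K$ corresponds to $-3/10\le t\le1/5$. The third category probability is negative at $t=-3/10$. By Proposition 1, no fixed number of disagreement bits reproduces even one complete record.

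In the other direction the target has a zero on $K$, but a direct argument applies. The polynomial $(2/5-2t)^m$ has degree $m$, so $n$ complete records reproduce $m$ disagreement bits exactly when $m\le n$. Thus the two exact rates are 0 and 1. The complete record is irreplaceable, yet it cannot be exchanged for more than one bit.

These conclusions concern zero error, fixed sample sizes and all tasks at once. A particular certification task may need far fewer records. Sequential sampling also gives a different comparison; see [9].

Theorem 5 does not cover nonnegative targets with a zero on $K$, infinite outcome sets, or attainment at $r=\rho$. Its proof is nonconstructive and does not bound the sample size at which domination begins.

## 7. Attribution and review status

The sensor model and the negative kernel entry come from [1]. The abstract comparison theorem is Fritz's [7], and its use for statistical experiments follows [4]. Mossel and Peres [10] used Pólya's theorem for exact coin simulation.

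For an unrestricted die the kernel is unique, and replacement reduces to positivity of polynomial coefficients. Conditions such as (11) are known in that setting [11,12]. Corollary 7 should be read as a rate version of those results.

Within Theorem 4, the Liouville step is the Gelfand–Mazur argument, fact (i) comes from the theory of definitizable functions [13], and representation (1) is of the kind established by Courrège [14].

The contributions are the classification of gauges, the rate formula for arbitrary parameter sets, and the separation in Proposition 8. No claim rests on numerical simulation. The proofs have not been externally refereed or machine-checked.

## References

[1] B-Theory research programme. *Sensor Decisions under Unknown Dependence: Interval Frontiers and Paid Calibration.* Technical addendum, version 0.2, 9 November 2026.

[2] David Blackwell. "Comparison of Experiments." *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 93–102, 1951; and "Equivalent Comparisons of Experiments." *The Annals of Mathematical Statistics* 24(2), 265–272, 1953.

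[3] Xiaosheng Mu, Luciano Pomatto, Philipp Strack and Omer Tamuz. "From Blackwell Dominance in Large Samples to Rényi Divergences and Back Again." *Econometrica* 89(1), 475–506, 2021.

[4] Muhammad Usman Farooq, Tobias Fritz, Erkka Haapasalo and Marco Tomamichel. "Matrix Majorization in Large Samples." *IEEE Transactions on Information Theory* 70(5), 3118–3144, 2024.

[5] Frits Verhagen, Marco Tomamichel and Erkka Haapasalo. *Matrix Majorization in Large Samples with Varying Support Restrictions.* arXiv:2407.16581.

[6] Erkka Haapasalo. *Multivariate Majorization of Continuous Statistical Experiments.* arXiv:2606.31296, 2026.

[7] Tobias Fritz. *Abstract Vergleichsstellensätze for Preordered Semifields and Semirings II.* arXiv:2112.05949.

[8] George Pólya. "Über positive Darstellung von Polynomen." *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich* 73, 141–145, 1928.

[9] Zihao Li and Tianhao Liu. *Ranking Experiments under Sequential Sampling.* arXiv:2608.19897, 2026.

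[10] Elchanan Mossel and Yuval Peres. "New Coins from Old: Computing with Unknown Bias." *Combinatorica* 25(6), 707–724, 2005.

[11] Valerio De Angelis. "Positivity Conditions for Polynomials." *Ergodic Theory and Dynamical Systems* 14(1), 23–51, 1994.

[12] Walter Bergweiler and Alexandre Eremenko. "Distribution of Zeros of Polynomials with Positive Coefficients." *Annales Academiae Scientiarum Fennicae Mathematica* 40, 375–383, 2015.

[13] Zoltán Sasvári. *Positive Definite and Definitizable Functions.* Akademie Verlag, 1994.

[14] Philippe Courrège. "Sur la forme intégro-différentielle des opérateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum." *Séminaire Brelot–Choquet–Deny* 10(1), exposé 2, 1965–1966.
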